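\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A short proof of the growth bounds for\\ tit-for-tat dynamics in linear production markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit tit-for-tat in markets with linear production, where each player divides its output among its suppliers according to their share in making it. For non-degenerate initial conditions, Br\^anzei proved that the growth rate of a player's fortune is the geometric mean of its best cycle of length at most two. She also proved that when each player damps its update by a fixed factor, this rate remains a lower bound for the fortune averaged over two consecutive rounds.

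We give short, self-contained proofs of both theorems. The main simplification is in the damped case, where one telescoping product replaces a rescaling of the market and a potential function with time-dependent exponents. What a player gives to a partner is at least a constant times the compounded return on its earlier gifts to that partner, and the returns of two partners have a constant product. We also give a two-player market in which the conjectured matching upper bound for the damped dynamic fails.
\end{abstract}

\section{Introduction}

Tit-for-tat is a basic rule of reciprocity: treat others as they have just treated you \cite{Axelrod}. In a production market, it lets the players trade without money. Each player makes one good out of the goods it receives, and then repays its suppliers in proportion to their contributions.

Br\^anzei \cite{Branzei} determined who prospers under this rule when production is linear and the initial conditions are non-degenerate. The growth rate of a player is set by its best bilateral relationship, possibly with itself. If the players adjust their strategies only gradually, the same rate is still guaranteed for the average of two consecutive rounds. The proof of this second result passes to a normalized market and builds a potential function on pairs of players, with time-dependent exponents chosen to satisfy a system of inequalities.

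In this paper we analyze one player at a time. Regard a gift from $i$ to $j$ as an investment, whose \emph{return} is what $i$ produces from the gift it receives from $j$, per unit that $i$ gave. Two facts then suffice. First, the update rule of $i$ keeps its gift above a constant times the compounded return, whatever the others do. Second, the returns of $i$ on $j$ and of $j$ on $i$ have the same product in every round, because the two gifts cancel. The first fact is a standard regret calculation from online learning, which we carry out in full. The second holds by definition.

\paragraph{Roadmap to the paper.} The model and the theorems are in Section~\ref{sec:model}, and the comparison with earlier arguments is in Section~\ref{sec:related}. Sections~\ref{sec:tft} and~\ref{sec:damped} contain the proofs for the undamped and the damped dynamic, and can be read independently. Section~\ref{sec:discussion} records what remains open.

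\section{Model and Results} \label{sec:model}

We use the model of \cite{Branzei}. The players are $[n]=\{1,\ldots,n\}$, and player $i$ is the only maker of good $i$. Production is linear: one unit of good $j$ yields $v_{i,j}\geq 0$ units of good $i$. Time runs over $\mathbb{N}=\{0,1,2,\ldots\}$.

\paragraph{Tit-for-tat dynamic.} At time $t$, player $i$ holds $x_i(t)$ units of its good, called its \emph{fortune}, and assigns a fraction $y_{i,j}(t)$ of it to player $j$. One definition covers both versions of the dynamic.

\begin{definition}[Tit-for-tat dynamic] \label{def:tft}
Each player $i$ has a fixed speed $\epsilon_i\in(0,1]$. Round $t$ has three steps.
\begin{itemize}
\item \textbf{Exchange.} Player $i$ sends each player $j$ the gift $g_{i,j}(t)=x_i(t)\,y_{i,j}(t)$.
\item \textbf{Production.} Player $i$ makes $x_i(t+1)=\sum_{j=1}^n v_{i,j}\,g_{j,i}(t)$ units of its good.
\item \textbf{Strategy update.} The new fractions of player $i$ are
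\begin{equation} \label{eq:update}
y_{i,j}(t+1)=\epsilon_i\cdot\frac{v_{i,j}\,g_{j,i}(t)}{x_i(t+1)}+(1-\epsilon_i)\,y_{i,j}(t)\,.
\end{equation}
\end{itemize}
The dynamic is \emph{undamped} if $\epsilon_i=1$ for all $i$. The general case is called \emph{damped}.
\end{definition}

\paragraph{Initial conditions.} Call $i$ and $j$ \emph{partners} if $v_{i,j}v_{j,i}>0$; we allow $i=j$. Throughout, we make the non-degeneracy assumptions of \cite{Branzei}: every player $i$ has a partner, $x_i(0)>0$, and $(y_{i,j}(0))_{j\in[n]}$ is a probability vector with $y_{i,j}(0)>0$ exactly when $v_{i,j}>0$.

It follows by induction that at all times the fortunes are positive, the fractions of each player form a probability vector, and the gifts between partners are positive. Indeed, if $i$ and $j$ are partners, then $v_{i,j}g_{j,i}(t)>0$ gives $x_i(t+1)>0$ and $y_{i,j}(t+1)>0$, while \eqref{eq:update} is a convex combination of two probability vectors.

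\paragraph{Notation.} Let
\[
\lambda_i=\max_{j\in[n]}\sqrt{v_{i,j}v_{j,i}}>0\,.
\]
A player $j$ attaining the maximum is a \emph{best partner} of $i$. Constants, including those in $\Theta$ and $\Omega$, may depend on the matrix $(v_{i,j})$, the speeds, and the initial configuration, but not on $t$. We set $0^0=1$.

The first result is Theorem 1 of \cite{Branzei}.

\begin{theorem} \label{thm:undamped}
In the undamped dynamic with non-degenerate initial conditions, every player $i$ has $x_i(t)\in\Theta(\lambda_i^t)$. In addition, $y_{i,\ell}(t)\to 0$ whenever $v_{i,\ell}v_{\ell,i}<\lambda_i^2$.
\end{theorem}

\paragraph{Damped tit-for-tat.} The second result is Theorem 3 of \cite{Branzei}, and it contains Theorem 2 of that paper.

\begin{theorem} \label{thm:damped}
Consider any speeds $\epsilon_1,\ldots,\epsilon_n\in(0,1]$ and non-degenerate initial conditions. For every player $i$ there is a constant $c_i>0$ such that for all $t\in\mathbb{N}$:
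\begin{itemize}
\item[(a)] $x_i(t)\geq c_i\,v_{i,i}^{\,t}$\,;
\item[(b)] $\frac12\bigl(x_i(t)+x_i(t+1)\bigr)\geq\sqrt{x_i(t)\,x_i(t+1)}\geq c_i\,\lambda_i^t$\,.
\end{itemize}
\end{theorem}

Conjecture 1 of \cite{Branzei} proposes that $x_i(t)\in\Theta(\lambda_i^t)$ under damping as well. Proposition~\ref{prop:example} gives a two-player counterexample to the upper bound in this conjecture. It is not used in the proofs of the theorems.

\section{Related Work} \label{sec:related}

Wu and Zhang \cite{WZ07} studied tit-for-tat in exchange markets without production. They proved convergence to a market equilibrium when each good is worth the same to all players. The production model is a linear variant of von Neumann's expanding economy \cite{vN}. Br\^anzei, Mehta, and Nisan \cite{BMN18} analyzed it under proportional response, where the players bid with money. They proved growth by multiplying quantities around a cycle so that the unknown factors cancel. Both \cite{Branzei} and the present paper use this idea on cycles of length at most two.

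The closest work is \cite{Branzei}, and we know of no other proof of the two theorems. Our proof of Theorem~\ref{thm:undamped} condenses the one given there. Identity \eqref{eq:twostep} below is Lemma 1 of that paper. Working with gifts instead of ratios of fractions removes its case analysis, and the explicit formulas for the fractions and their limits are not needed.

For Theorem~\ref{thm:damped}, the argument in \cite{Branzei} consists of five lemmas (Lemmas 4--8) built around the potential
\[
\bigl(x_i(t)\,x_j(t)\bigr)^{\epsilon_i\epsilon_j+e^{-t}}\;y_{i,j}(t)^{\epsilon_j+e^{-t}}\;y_{j,i}(t)^{\epsilon_i+e^{-t}}\,.
\]
The market is first rescaled so that all fortunes and weights are at most $1$, which allows powers with different exponents to be compared. The exponents are then checked against four families of constraints, the error terms caused by $e^{-t}$ are bounded, and the rescaling is undone. Our proof needs none of these steps. It keeps two ingredients of \cite{Branzei}: the weighted AM--GM inequality applied to the update, and the final passage from two partners in one round to one player in two rounds. In hindsight, the product of our inequality \eqref{eq:telescope} for two partners bounds a power of the potential above with the terms $e^{-t}$ deleted, which explains the constant parts of its exponents.

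Once it is written in terms of returns, the update \eqref{eq:update} has the form of the Soft-Bayes rule of Orseau, Lattimore, and Legg \cite{OLL17}. That rule is an instance of the Prod algorithm \cite{CMS07} and is closely related to the $\mathrm{EM}_\eta$ update of \cite{HSSW97}. Theorem 1 of \cite{OLL17} bounds its log-loss regret against a single expert of prior weight $p$ by $\eta^{-1}\ln(1/p)$, where $\eta$ is the learning rate. Our Lemma~\ref{lem:compound} is the same calculation, except that we keep the final weight instead of bounding it by $1$. What we add is the observation that this one-player bound applies to tit-for-tat and, together with the cancellation \eqref{eq:cancel}, proves Theorem~\ref{thm:damped}.

\section{Tit-for-Tat Dynamics} \label{sec:tft}

Without damping, the gifts evolve linearly and separately on each pair of players.

\begin{proof}[Proof of Theorem~\ref{thm:undamped}]
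Multiplying \eqref{eq:update} by $x_i(t+1)$ gives $g_{i,\ell}(t+1)=v_{i,\ell}\,g_{\ell,i}(t)$ for all $i,\ell\in[n]$. Hence, for $k\in\mathbb{N}$ and $s\in\{0,1\}$,
\begin{equation} \label{eq:twostep}
g_{i,\ell}(2k+s)=(v_{i,\ell}v_{\ell,i})^k\,g_{i,\ell}(s)\,.
\end{equation}
Let $j$ be a best partner of $i$. The fortune of $i$ is the sum of its gifts, so
\[
\lambda_i^{2k}\,g_{i,j}(s)\;\leq\;x_i(2k+s)\;\leq\;\lambda_i^{2k}\,x_i(s)\,.
\]
Since $g_{i,j}(0)$ and $g_{i,j}(1)$ are positive, $x_i(t)\in\Theta(\lambda_i^t)$. Dividing \eqref{eq:twostep} by $x_i(2k+s)$ shows that $y_{i,\ell}(2k+s)$ is at most a constant times $(v_{i,\ell}v_{\ell,i}/\lambda_i^2)^k$, which gives the second claim.
\end{proof}

\section{Damped Tit-for-Tat Dynamics} \label{sec:damped}

For partners $i$ and $j$, define the \emph{return} of $i$ on $j$ in round $t$ as
\[
r_{i,j}(t)=\frac{v_{i,j}\,g_{j,i}(t)}{g_{i,j}(t)}>0\,.
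\]
When the returns of the two partners are multiplied, the gifts cancel:
\begin{equation} \label{eq:cancel}
r_{i,j}(t)\,r_{j,i}(t)=v_{i,j}v_{j,i}\,.
\end{equation}

\begin{lemma} \label{lem:compound}
Let $i$ and $j$ be partners, and let $a_{i,j}=x_i(0)\,y_{i,j}(0)^{1/\epsilon_i}>0$. Then for all $t\in\mathbb{N}$,
\[
g_{i,j}(t)\;\geq\;a_{i,j}\prod_{s=0}^{t-1}r_{i,j}(s)\,.
\]
\end{lemma}

\begin{proof}
Substitute $v_{i,j}\,g_{j,i}(s)=r_{i,j}(s)\,x_i(s)\,y_{i,j}(s)$ in \eqref{eq:update}. The weighted AM--GM inequality $\epsilon u+(1-\epsilon)\geq u^{\epsilon}$, valid for $u>0$ and $\epsilon\in(0,1]$, gives
\[
\frac{y_{i,j}(s+1)}{y_{i,j}(s)}
=\epsilon_i\cdot\frac{r_{i,j}(s)\,x_i(s)}{x_i(s+1)}+(1-\epsilon_i)
\;\geq\;\left(\frac{r_{i,j}(s)\,x_i(s)}{x_i(s+1)}\right)^{\epsilon_i}.
\]
Raise this to the power $1/\epsilon_i$ and multiply over $s=0,\ldots,t-1$. The fractions and the fortunes both telescope, leaving
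\begin{equation} \label{eq:telescope}
x_i(t)\,y_{i,j}(t)^{1/\epsilon_i}\;\geq\;a_{i,j}\prod_{s=0}^{t-1}r_{i,j}(s)\,.
\end{equation}
The left side is at most $g_{i,j}(t)$, because $y_{i,j}(t)\leq 1$ and $1/\epsilon_i\geq 1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:damped}]
(a) If $v_{i,i}>0$, then $r_{i,i}(s)=v_{i,i}$ for all $s$, and Lemma~\ref{lem:compound} gives $x_i(t)\geq g_{i,i}(t)\geq a_{i,i}\,v_{i,i}^{\,t}$. If $v_{i,i}=0$, the claim holds with the constant $x_i(0)$.

(b) Let $j$ be a best partner of $i$. The exchange and production steps give $x_i(t)\geq g_{i,j}(t)$ and $x_i(t+1)\geq v_{i,j}\,g_{j,i}(t)$. Applying Lemma~\ref{lem:compound} to both gifts and using \eqref{eq:cancel}, we get
\[
x_i(t)\,x_i(t+1)\;\geq\;v_{i,j}\,a_{i,j}\,a_{j,i}\prod_{s=0}^{t-1}r_{i,j}(s)\,r_{j,i}(s)\;=\;v_{i,j}\,a_{i,j}\,a_{j,i}\,\lambda_i^{2t}\,.
\]
Taking square roots gives the second inequality in (b), and the first is AM--GM. Let $c_i$ be the smaller of the constants found in (a) and (b).
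\end{proof}

Both theorems are now proved. The next example shows that Theorem~\ref{thm:damped} has no matching upper bound in general: a productive player may grow faster than it withdraws its support from a poor partner.

\begin{proposition} \label{prop:example}
Let $n=2$, $\epsilon_1\in(0,1]$, and $\epsilon_2\in(0,1)$. Set $v_{1,1}=v_{1,2}=v_{2,1}=1/2$ and $v_{2,2}=2/(1-\epsilon_2)$. Then $\lambda_1=1/2$, but $x_1(t)\in\Omega(2^t)$ for all non-degenerate initial conditions.
\end{proposition}

\begin{proof}
By \eqref{eq:update}, $y_{2,1}(t)\geq(1-\epsilon_2)^t\,y_{2,1}(0)$. By Theorem~\ref{thm:damped}(a), $x_2(t)\geq c_2\,v_{2,2}^{\,t}$. Therefore
\[
x_1(t+1)\geq\tfrac12\,x_2(t)\,y_{2,1}(t)\geq\tfrac12\,c_2\,y_{2,1}(0)\,2^t\,. \qedhere
\]
\end{proof}

In this market the fortune of player $1$ tends to infinity, although by Theorem~\ref{thm:undamped} it would tend to zero without damping.

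\section{Discussion} \label{sec:discussion}

\paragraph{Robustness of partnerships.} The proof of Theorem~\ref{thm:damped}(b) uses only the update rules of $i$ and $j$, and its constant $\sqrt{v_{i,j}\,a_{i,j}\,a_{j,i}}$ involves only these two players. Thus any two partners who follow Definition~\ref{def:tft} from a non-degenerate start secure the rate $\sqrt{v_{i,j}v_{j,i}}$ for their two-round averages, however the remaining players divide their goods.

\paragraph{Open questions.} We do not settle the lower bound in Conjecture 1 of \cite{Branzei}, namely whether $x_i(t)\in\Omega(\lambda_i^t)$ holds in the damped dynamic without averaging over two rounds. It also remains to determine the exact growth rates under damping. By Proposition~\ref{prop:example}, they can depend on the speeds and on cycles that do not contain the player.

\begin{thebibliography}{9}

\bibitem{Axelrod}
R.~Axelrod. \emph{The Evolution of Cooperation}. Basic Books, 1984.

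\bibitem{Branzei}
S.~Br\^anzei. Tit-for-tat dynamics and market volatility. arXiv:1911.03629, first posted in 2019. Statement numbers refer to the expanded version, which treats general matrices and damped updates. An earlier version treats the undamped dynamic with $v_{i,j}=v_j$.

\bibitem{BMN18}
S.~Br\^anzei, R.~Mehta, and N.~Nisan. Universal growth in production economies. In \emph{Advances in Neural Information Processing Systems 31}, 2018. arXiv:1802.07385.

\bibitem{CMS07}
N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66:321--352, 2007.

\bibitem{HSSW97}
D.~P.~Helmbold, R.~E.~Schapire, Y.~Singer, and M.~K.~Warmuth. A comparison of new and old algorithms for a mixture estimation problem. \emph{Machine Learning}, 27:97--119, 1997.

\bibitem{OLL17}
L.~Orseau, T.~Lattimore, and S.~Legg. Soft-Bayes: Prod for mixtures of experts with log-loss. In \emph{Algorithmic Learning Theory}, 2017. arXiv:1901.02230.

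\bibitem{vN}
J.~von Neumann. A model of general economic equilibrium. \emph{Review of Economic Studies}, 13(1):1--9, 1945--46.

\bibitem{WZ07}
F.~Wu and L.~Zhang. Proportional response dynamics leads to market equilibrium. In \emph{Proceedings of the 39th ACM Symposium on Theory of Computing}, pages 354--363, 2007.

\end{thebibliography}

\end{document}
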